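\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sR}{\mathsf{R}}
\DeclareMathOperator{\Bin}{Bin}

\title{\bf Stabilized Instrumental Variable Weights and the Sample Size Needed for Marginal Structural Mean Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{michael} identified marginal structural mean models with a time-varying instrument. The variance of their weights grows exponentially in the number $T$ of time points, and they found that the usual stabilization does not prevent this. We give a stabilization that does. Suppose that instrument propensities and compliance differences are known and bounded away from zero, that past instruments do not directly affect later treatments or instruments, and that confounding summed over time is bounded. Then the mean of any bounded estimating function can be estimated to fixed accuracy from a sample of size polynomial in $T$. The confounders need not be Markov or mixing.

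We prove converses for linear models with well-conditioned regressors, bounded outcomes, binary treatment, fair-coin instruments of strength $\delta$, and confounding at most $\gamma$ per time point. There, weights of our form are minimax up to a factor depending only on the regressors. We find the leading term of the logarithm of the required sample size as $T\gamma^2\to\infty$ and $\delta\gamma\to0$; it changes form at $\gamma=1/\sqrt2$. Finally, let treatment depend directly on the previous $m$ instruments, with $\delta$ and $T\gamma^2$ fixed. For small fixed error, the required sample size passes from polynomial to exponential at the sharp threshold $m\sim\log T/\log\delta^{-2}$.
\end{abstract}

\section{Introduction}

\citet{robins1998,robins2000} proposed marginal structural models for the joint effect of a sequence of treatments, and estimated them by inverse probability weighting. Their use in long studies rests on stabilization: the variance of a stabilized weight reflects the amount of confounding present, and not merely the number $T$ of time points. \citet{michael}, building on \citet{wang}, showed that a time-varying instrumental variable (IV) identifies a marginal structural mean model (MSMM) under unmeasured confounding, provided that no unmeasured confounder predicts compliance type. They went on to ask whether their weights can be stabilized too. In a two-state Markov chain they found that the analogue of Robins's device cannot offset the weakness of the instrument. If a fair-coin instrument shifts the treatment probability by $\delta$, their weight has second moment $\delta^{-2T}$, however little confounding there is.

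It has remained unclear whether this cost belongs to the estimator or to the problem. We show that the answer depends on how long an instrument keeps acting on treatment, a feature that plays no part in identification. Throughout, instrument propensities and compliance differences are known.

First, suppose that past instruments have no direct effect on later treatments or instruments. We construct a weight whose second moment is a polynomial in $T$. Its degree depends only on the desired accuracy and on a bound $\Gamma$ for the total confounding (Theorem \ref{thm:stable}). This result covers bounded estimating functions, any finite treatment set, and arbitrary covariate and confounder dynamics.

Second, we consider linear MSMMs with bounded outcomes, binary treatment, fair-coin instruments of strength $\delta$, and confounding at most $\gamma$ per time point. Weights of our form are minimax at every sample size, up to a factor set by the regressors (Theorem \ref{thm:minimax}). For fixed error at most $1/4$ and well-conditioned regressors, as $T\gamma^2\to\infty$ and $\delta\gamma\to0$, the necessary and sufficient sample size satisfies
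\begin{equation}\label{eq:headline}
\log n\sim\kappa(\gamma)\,T\log\frac{1-\delta^2}{\delta^2\gamma^2},
\qquad
\kappa(\gamma)=\begin{cases}1-\sqrt{1-\gamma^2},&\gamma\le1/\sqrt2,\\[2pt] 1-1/(2\gamma),&\gamma>1/\sqrt2\end{cases}
\end{equation}
(Theorem \ref{thm:size}). Even with no restriction on confounding, a weak instrument therefore requires $\delta^{-(1+o(1))T}$ subjects. This is roughly the square root of what the semiparametric efficiency bound suggests.

Third, in the same setting we let treatment depend directly on the previous $m$ instruments. If $\gamma\delta^{-m}$ is small, in a sense made precise in Theorem \ref{thm:memory}, a modified stabilization works. If it is large, no estimator achieves small error without a sample of nearly $\delta^{-2T}$. For fixed $\delta$ and $T\gamma^2$ the two regimes meet at $m\sim\log T/\log\delta^{-2}$.

Earlier work on this model treats $T$ as fixed. \citet{tchetgen} gave its influence functions and multiply robust estimators, \citet{cui} treated the Cox model, and \citet{chen} allowed general instruments and machine-learned nuisance functions. \citet{xu} reach long horizons by assuming that the confounding is memoryless or has related structure. \citet{jajoo} gives an exponential lower bound for a different problem, policy evaluation with hidden states and no confounding. For ordinary importance sampling, \citet{chatterjee} showed that the variance of the weights can greatly overstate the sample size needed. Their argument discards rare large weights. It is unavailable here, since in the example above every weight has the same absolute value.

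Several of our tools are borrowed. Low-order expansions of products of importance weights appear in \citet{swaminathan} and \citet{tang}. Truncating an unbiased series at a Poisson index is the smoothing device of \citet{orlitsky}. The duality between linear estimators and two-point lower bounds goes back to \citet{donoho}, and our use of it follows \citet{polyanskiy}. The lower bound in Theorem \ref{thm:size} rests on a restricted-range inequality of the kind studied by \citet{mhaskar}. The second branch of $\kappa$ was suggested by the equilibrium problem of \citet{criado}, although our proof does not use their result.

Section \ref{sec:background} sets out the model, and Section \ref{sec:stable} constructs the weights. Section \ref{sec:converse} proves them optimal and evaluates the sample size. Section \ref{sec:memory} treats instruments that carry over, and Section \ref{sec:discussion} discusses limitations. The appendices contain the proofs.

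\section{Background}\label{sec:background}

We observe $n$ independent subjects. At each time $t=1,\dots,T$ a subject has covariates $L_t$ and unobserved variables $U_t$, then an instrument $Z_t\in\{-1,1\}$, and then a treatment $A_t$ in a finite set. An outcome $Y$ follows. Overbars denote histories, $H_t=(\ol L_t,\ol A_{t-1})$, and $\PP_n$ is the sample mean. An MSMM specifies $\EE(Y_{\ol a})=m_\beta(\ol a)$ for the potential outcomes $Y_{\ol a}$.

\begin{assumption}[Latent sequential randomization and exclusion]\label{as:latent}
Given the entire past, the law of $(L_t,U_t)$ depends only on $(\ol L_{t-1},\ol U_{t-1},\ol A_{t-1})$, and the law of $Y$ depends only on $(\ol L,\ol U,\ol A)$. The law of $Y_{\ol a}$ is obtained from these kernels by holding treatment at $\ol a$.
\end{assumption}

\begin{assumption}[No carry-over]\label{as:carry}
Given the entire past, $Z_t$ has a known law $\pi_t(\cdot\mid H_t)>0$, and $A_t$ has a law $f_t(\cdot\mid Z_t,H_t,\ol U_t)$.
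\end{assumption}

\begin{assumption}[Independent compliance type]\label{as:ict}
The difference $f_t(a\mid 1,H_t,\ol U_t)-f_t(a\mid -1,H_t,\ol U_t)$ is a known nonzero function $\Delta_t(a\mid H_t)$.
\end{assumption}

The identification theorem of \citet{michael} allows $\pi_t$ and $f_t$ to depend on $\ol Z_{t-1}$ as well. Assumption \ref{as:carry} excludes this. It holds in their Markov example and in their simulation, and we relax it in Proposition \ref{prop:markov} and Section \ref{sec:memory}.

Fix a known reference regime $q_t(a\mid H_t)>0$, and let $Q$ be the law of $(\ol L,\ol U,\ol A,Y)$ when each $A_t$ is drawn from $q_t$. Our target is
\[
\theta=\EE_Q(G),\qquad G=G(\ol L,\ol A,Y).
\]
If $q_t$ ignores the covariates, then $Q$ is a randomized trial, and $G=h(\ol A)\{Y-m_\beta(\ol A)\}$ gives the usual estimating equation for $\beta$. Define
\[
w_t=\frac{q_t(A_t\mid H_t)\,Z_t}{\pi_t(Z_t\mid H_t)\,\Delta_t(A_t\mid H_t)}.
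\]
In this notation the identity of \citet{michael} is $\theta=\EE(G\prod_tw_t)$. Stabilizing by a probability density of the treatments amounts to a choice of $q$.

We measure confounding through
\[
\lambda_t=\frac{\sum_z\pi_t(z\mid H_t)f_t(A_t\mid z,H_t,\ol U_t)}{q_t(A_t\mid H_t)},
\qquad X_t=\lambda_t-1 .
\]
An analyst who saw $\ol U$ could use the weight $1/\prod_t\lambda_t$. Under $Q$, the $X_t$ are martingale differences for the filtration $\mathcal F_t$ generated by $(\ol L_t,\ol U_t,\ol A_t)$. We say that the \emph{total confounding} is at most $\Gamma$ if there are constants $\gamma_t$ with
\begin{equation}\label{eq:budget}
\EE_Q(X_t^2\mid\mathcal F_{t-1})\le\gamma_t^2,\qquad\sum_t\gamma_t^2\le\Gamma .
\end{equation}
The conditional expectation is an average $\chi^2$ divergence between the latent propensity and $q_t$.

\section{Stabilization of the IV weights}\label{sec:stable}

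Put $\xi_t=w_t-1$. Let $e_j$ be the elementary symmetric polynomial of degree $j$, so that $\prod_tw_t=\sum_je_j(\xi)$. We shrink the terms of this sum, using weights
\begin{equation}\label{eq:weight}
\Omega_c=\sum_{j=0}^Tc_j\,e_j(\xi_1,\dots,\xi_T).
\end{equation}
If $c_j=0$ for $j>k$, then $\Omega_c$ can be computed in $O(Tk)$ operations by expanding $\prod_t(1+y\xi_t)$ to order $y^k$. We write $[y^j]$ for the coefficient of $y^j$.

\begin{lemma}\label{lem:identity}
Suppose that Assumptions \ref{as:latent}--\ref{as:ict} hold and that each $w_t$ has conditional variance at most $v$, given everything that precedes $Z_t$. Then the $\xi_t$ are martingale differences. For every bounded function $G$ of $(\ol L,\ol U,\ol A,Y)$,
\[
\EE(G\,\Omega_c)=\EE_Q\{G\,\Psi_c(X)\},
\qquad
\Psi_c(x)=\sum_jc_j\,[y^j]\prod_{t}\{1+(1-y)x_t\}.
\]
\end{lemma}

The strength of the instrument does not appear in $\Psi_c$. The bias due to shrinkage therefore depends on the confounding alone.

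\begin{theorem}\label{thm:stable}
Assume the conditions of Lemma \ref{lem:identity} and (\ref{eq:budget}). Let $N_\Gamma$ be Poisson with mean $\Gamma$. Fix an integer $k\ge0$ and take $c_j=\PP(N_\Gamma\le k-j)$. If $|G|\le1$, then
\[
\EE\{\PP_n(\Omega_cG)-\theta\}^2\le\PP(N_\Gamma>k)+\frac1n\sum_{j\le k}\binom Tjv^j .
\]
In particular, choose $k$ with $\PP(N_\Gamma>k)\le\varepsilon^2/2$. Then $n\ge2\varepsilon^{-2}(1+Tv)^k$ suffices for root mean square error $\varepsilon$, and $k$ depends only on $\Gamma$ and $\varepsilon$.
\end{theorem}

The two terms bound the squared bias and the variance. If $\pi_t\ge\pi_0$ and $|\Delta_t|\ge\delta_0$, one may take $v=(\pi_0\delta_0)^{-2}$. The bound $\Gamma$ is not an identifying assumption: for fixed $T$, the weight tends to $\prod_tw_t$ as $k\to\infty$, whatever value of $\Gamma$ is used.

\begin{remark}[Measured confounding]
One may take $q_t$ to be the observed propensity $\PP(A_t=\cdot\mid H_t)$, if it is known. Then $\Gamma$ reflects only unmeasured confounding, $Q$ satisfies sequential randomization, and $G$ may be Robins's weighted estimating function. Such a $G$ need not be bounded. But if $\EE_QG^2\le1$, truncation at $\pm1/\varepsilon$ changes $\theta$ by at most $\varepsilon$. Theorem \ref{thm:stable}, applied to the rescaled truncation with accuracy $\varepsilon^2$, again gives a sample size polynomial in $T$.
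\end{remark}

\begin{example}[Two-state Markov chain]
In the example of \citet{michael} the instruments are fair coins and the compliance difference is $\delta_{L_t}$. Treatment is a mixture of a copy of $L_t$, correct with probability $p_L$, and a copy of $U_t$, correct with probability $p_U$, perturbed by the instrument. With $q_t=1/2$, Theorem \ref{thm:stable} applies with
\[
v=\max_l\delta_l^{-2}-1,\qquad\gamma_t=\max(|2p_L-1|,|2p_U-1|).
\]
Take $T=50$, $\delta_l=1/2$, $\Gamma=1/4$ and $k=2$. The bias is below $0.047$, and the second moment of the weight is at most $11{,}176$. The product weight has second moment $4^{50}>10^{30}$.
\end{example}

The instrument may also depend on its previous value, as in the causal graph drawn by \citet{michael}.

\begin{proposition}\label{prop:markov}
In Assumptions \ref{as:latent}--\ref{as:ict}, allow $\pi_t=\pi_t(\cdot\mid Z_{t-1},H_t)$, with $Z_0=1$, $\pi_t\ge\pi_0$ and $|\Delta_t|\ge\delta_0$. Let $Q$ draw instruments from $\pi_t$ and treatments from a known $q_t(\cdot\mid Z_t,H_t)>0$. Suppose that (\ref{eq:budget}) holds for $X_t=f_t/q_t-1$, with $\ol Z_t$ added to $\mathcal F_t$. For $|G|\le1$ and each $k$, an explicit weighted mean estimates $\theta$ with mean square error at most
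\[
\PP(N_\Gamma>k)+n^{-1}\{1+2T/(\delta_0\pi_0^2)\}^{2k}.
\]
\end{proposition}

\section{Converse}\label{sec:converse}

We now fix a model in which the best possible error can be determined. Let $0<\delta<1$ and $0<\gamma\le1-\delta$. The model $\mathcal P_m$ consists of all laws that satisfy Assumption \ref{as:latent} and the following conditions. The instruments are fair coins given the past, $A_t\in\{-1,1\}$, $|Y|\le1$, and
\begin{equation}\label{eq:model}
\PP(A_t=a\mid\text{past})=\tfrac12(1+a\delta Z_t+ab_t),\qquad|b_t|\le\gamma .
\end{equation}
Here $b_t$ is an unknown function of $(H_t,\ol U_t,Z_{t-m},\dots,Z_{t-1})$. Finally, $\EE(Y_{\ol a})=\beta^\top h(\ol a)$ for known regressors with $|h_i|\le1$. Compliance type is independent of $\ol U$ for every $m$, and Assumption \ref{as:carry} is the case $m=0$. When $\gamma=1-\delta$, the bound on $b_t$ is no restriction.

Take $q_t=1/2$, and write $D_t=A_tZ_t$. The $D_t$ are independent signs with mean $\delta$, and
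\[
w_t=D_t/\delta,\qquad X_t=A_tb_t,\qquad v=\delta^{-2}-1,\qquad\Gamma=T\gamma^2 .
\]
Assume that $\Sigma=\EE_Q(hh^\top)$ is invertible, and let $h^*$ be the first coordinate of $\Sigma^{-1}h$. Then $\beta_1=\EE_Q\{h^*(\ol A)Y\}$. The conditioning of the regressors is measured by $K=\max|h^*|\ge1$. If they are distinct products of treatments, then $K=1$. For the slope on average dose, with an intercept, $K=T$. Define
\[
R_{n,m}=\inf_{\hat\beta_1}\sup_{\mathcal P_m}\{\EE(\hat\beta_1-\beta_1)^2\}^{1/2},
\qquad n_m(\varepsilon)=\min\{n:R_{n,m}\le\varepsilon\},
\]
where the infimum is over all estimators. For $c\in\mathbb R^{T+1}$ let
\[
B(c)=2^{-T}\sum_{\sigma\in\{-1,1\}^T}|\Psi_c(\gamma\sigma)-1|,
\qquad V(c)=\sum_jc_j^2\binom Tjv^j .
\]
By symmetry, the first sum has at most $T+1$ distinct terms.

\begin{theorem}\label{thm:minimax}
Let $r_n=\min_c[B(c)+\{V(c)/n\}^{1/2}]$. For all $n,T,\delta$ and $\gamma$,
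\[
r_n/3\le R_{n,0}\le Kr_n .
\]
The upper bound holds for $\PP_n\{\Omega_ch^*(\ol A)Y\}$, with $c$ the minimizer.
\end{theorem}

Thus a convex program in $T+1$ variables yields a weight that no procedure can beat by more than a factor $3K$. The next result evaluates the program.

\begin{theorem}\label{thm:size}
Let $\kappa=\kappa(\gamma)$ be as in (\ref{eq:headline}). There is an absolute constant $C$ with the following property. For each $\eta\in(0,1/2)$ there are $\omega,\Gamma_0>0$, depending only on $\eta$, such that
\[
\Big(\frac{v}{C\gamma^2}\Big)^{(1-\eta)\kappa T}\le n_0(\varepsilon)\le\Big(\frac{Cv}{\gamma^2}\Big)^{(1+\eta)\kappa T}
\]
whenever $\Gamma\ge\Gamma_0$ and $Ke^{-\omega\Gamma}\le\varepsilon\le1/4$.
\end{theorem}

Since $v/\gamma^2\ge1/(\delta\gamma)$, relation (\ref{eq:headline}) follows for $n_0(\varepsilon)$ when $\varepsilon\le1/4$ is fixed, $\Gamma\to\infty$, $\delta\gamma\to0$ and $\log K=o(\Gamma)$.

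\begin{example}[Bounded total confounding]
Fix $\delta$, $\varepsilon\le1/4$, a bound on $K$, and a sufficiently large $\Gamma$. Let $T\to\infty$, so that $\kappa T\to\Gamma/2$. All limit points of $\log n_0(\varepsilon)/\log T$ lie between $(1-\eta)\Gamma/2$ and $(1+\eta)\Gamma/2$. Polynomial growth is therefore unavoidable, and its degree is about half the total confounding. If instead $K=T$, Theorem \ref{thm:stable} with $k=O(\log T)$ gives $\log n_0(\varepsilon)=O(\log^2T)$.
\end{example}

\begin{example}[Unrestricted confounding]
Let $\gamma=1-\delta$, $\delta\to0$, $T\to\infty$ and $\log K=o(T)$. Then $\kappa\to1/2$, and $n_0(\varepsilon)=\delta^{-(1+o(1))T}$ for fixed $\varepsilon\le1/4$.
\end{example}

\begin{remark}[The efficiency bound]\label{rem:eff}
For every $\gamma>0$, the model $\mathcal P_0$ contains a parametric submodel whose Cram\'er--Rao bound for $\beta_1$ is at least $\delta^{-2T}$; see Appendix \ref{app:minimax}. The gains above are thus invisible to efficiency theory, which lets $n\to\infty$ with $T$ fixed.
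\end{remark}

\section{Instruments that carry over}\label{sec:memory}

When $m\ge1$, reweighting $Z_t$ disturbs the next $m$ treatments, and Lemma \ref{lem:identity} fails. We compensate by following each factor $\xi_t$ with the full weights $w_{t+1}\cdots w_{t+m}$. Given $S\subseteq\{1,\dots,T\}$, cover $S$ by windows $\{t,\dots,t+m\}$, starting each window at the first element not yet covered. Let $\nu(S)$ be the number of windows, and put
\[
\Omega_{k,m}=\sum_{S:\,\nu(S)\le k}\ \prod_{t\in S}\xi_t .
\]

\begin{theorem}\label{thm:memory}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] If $100(m+1)^2\gamma\le\delta^{m+1}$, then for each $k\ge0$ the estimator $\PP_n\{\Omega_{k,m}h^*(\ol A)Y\}$ has root mean square error over $\mathcal P_m$ at most
\[
K\big[2^{-k}e^{8\Gamma}+n^{-1/2}\{1+T\delta^{-2(m+1)}\}^{k/2}\big].
\]
\item[(b)] If $\gamma\ge(m+2)^3\delta^m$, then for each integer $1\le N\le T$,
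\[
R_{n,m}\ge\frac14\,\frac{\gamma\sqrt N}{\gamma\sqrt N+3C_\delta}
\qquad\text{whenever }n\le\delta^{-2(T-N+1)},
\]
where $C_\delta=3\sum_{j\ge0}(j+2)^3\delta^j$.
\end{enumerate}
\end{theorem}

The laws used for (b) satisfy all the identification assumptions of \citet{michael}. Taking $N=1$ shows that, under those assumptions alone, $\delta^{-2T}$ subjects are needed to bring the error below a level that does not depend on $T$. When $\gamma\ge27\delta$, a single lag is enough for this conclusion.

\begin{corollary}\label{cor:threshold}
Fix $\delta$, $\Gamma>0$, $\eta\in(0,1)$ and a bound on $K$. Let $\gamma=\sqrt{\Gamma/T}$ and $m^*=\log T/\log\delta^{-2}$, and let $T\to\infty$.
\begin{enumerate}
\item[(a)] If $m\le(1-\eta)m^*$, then $n_m(\varepsilon)\le T^{O(1)}$ for every fixed $\varepsilon>0$.
\item[(b)] If $m\ge(1+\eta)m^*$, then there is a fixed $\varepsilon>0$ such that $n_m(\varepsilon)\ge\delta^{-2(1-\eta)T}$ for all large $T$.
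\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

IV weights for an MSMM can be stabilized, so that the exponent in the sample size is governed by total confounding and not by the length of follow-up. The price is a second exclusion restriction, which limits how long an instrument acts directly on treatment. Corollary \ref{cor:threshold} says how strong this restriction must be in the model of Section \ref{sec:converse}. For a study with repeated encouragements, it favors encouragements whose effect on uptake is brief.

Our results have three main limitations. We take $\pi_t$ and $\Delta_t$ as known; this strengthens the lower bounds, but the upper bounds do not account for estimating them. The matching bounds concern binary treatments and fair-coin instruments of constant strength. Finally, for fixed $\delta$ and $\gamma$, Theorem \ref{thm:size} leaves the constant $C$ undetermined, although Theorem \ref{thm:minimax} still gives the risk through a convex program.

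\begin{thebibliography}{99}

\bibitem[Chatterjee and Diaconis(2018)]{chatterjee}
Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability} 28.

\bibitem[Chen et al.(2025)]{chen}
Chen, S., P. Zhang, and Y. Cui (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

\bibitem[Criado del Rey and Kuijlaars(2019)]{criado}
Criado del Rey, J. G. and A. B. J. Kuijlaars (2019). An equilibrium problem on the sphere with two equal charges. Preprint.

\bibitem[Cui et al.(2023)]{cui}
Cui, Y., H. Michael, F. Tanser, and E. Tchetgen Tchetgen (2023). Instrumental variable estimation of the marginal structural Cox model for time-varying treatments. \emph{Biometrika} 110.

\bibitem[Donoho and Liu(1991)]{donoho}
Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, III. \emph{Annals of Statistics} 19.

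\bibitem[Jajoo(2026)]{jajoo}
Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

\bibitem[Mhaskar and Saff(1985)]{mhaskar}
Mhaskar, H. N. and E. B. Saff (1985). Where does the sup norm of a weighted polynomial live? \emph{Constructive Approximation} 1.

\bibitem[Michael et al.(2024)]{michael}
Michael, H., Y. Cui, S. A. Lorch, and E. J. Tchetgen Tchetgen (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. \emph{Journal of the American Statistical Association} 119. arXiv:2004.11769 (2020).

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Orlitsky et al.(2016)]{orlitsky}
Orlitsky, A., A. T. Suresh, and Y. Wu (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences} 113.

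\bibitem[Polyanskiy et al.(2017)]{polyanskiy}
Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017). Sample complexity of population recovery. arXiv:1702.05574.

\bibitem[Robins(1998)]{robins1998}
Robins, J. M. (1998). Marginal structural models. In \emph{1997 Proceedings of the American Statistical Association, Section on Bayesian Statistical Science}.

\bibitem[Robins(2000)]{robins2000}
Robins, J. M. (2000). Marginal structural models versus structural nested models as tools for causal inference. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}. Springer.

\bibitem[Swaminathan et al.(2017)]{swaminathan}
Swaminathan, A., A. Krishnamurthy, A. Agarwal, M. Dud\'ik, J. Langford, D. Jose, and I. Zitouni (2017). Off-policy evaluation for slate recommendation. In \emph{Advances in Neural Information Processing Systems} 30.

\bibitem[Tang et al.(2020)]{tang}
Tang, Y., M. Valko, and R. Munos (2020). Taylor expansion policy optimization. In \emph{International Conference on Machine Learning}.

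\bibitem[Tchetgen Tchetgen et al.(2018)]{tchetgen}
Tchetgen Tchetgen, E. J., H. Michael, and Y. Cui (2018). Marginal structural models for time-varying endogenous treatments: a time-varying instrumental variable approach. arXiv:1809.05422.

\bibitem[Wang and Tchetgen Tchetgen(2018)]{wang}
Wang, L. and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B} 80.

\bibitem[Xu et al.(2023)]{xu}
Xu, Y., J. Zhu, C. Shi, S. Luo, and R. Song (2023). An instrumental variable approach to confounded off-policy evaluation. arXiv:2212.14468.

\end{thebibliography}

\appendix

\section{Appendix: Proofs for Section \ref{sec:stable}}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Fix the values of $(\ol L,\ol U,\ol A,Y)$. Relative to $Q$ times counting measure on $\ol z$, the full data have density $\prod_t\pi_tf_t/q_t$. By Assumption \ref{as:carry}, the only instrument in the $t$th factor is $z_t$. The definition of $\lambda_t$ and Assumption \ref{as:ict} give
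\[
\sum_{z_t}\pi_tf_t/q_t=\lambda_t,\qquad\sum_{z_t}w_t\pi_tf_t/q_t=1 .
\]
Multiplying the second equation by $q_t$ and summing over $a_t$ shows that $w_t$ has conditional mean one. The variance bound makes all products of distinct $w_t$ square integrable. Summing over each $z_t$ separately,
\begin{equation}\label{eq:gen}
\EE\Big\{G\prod_t(1+y\xi_t)\Big\}=\EE_Q\Big[G\prod_t\{(1-y)\lambda_t+y\}\Big]=\EE_Q\Big[G\prod_t\{1+(1-y)X_t\}\Big].
\end{equation}
Now compare coefficients of $y^j$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_T$ be martingale differences, and let $F(x)=\sum_SF_S\prod_{t\in S}x_t$.
\begin{enumerate}
\item[(a)] If the conditional variance of $X_t$ is at most a constant $s_t^2$, then $\EE F(X)^2\le\sum_SF_S^2\prod_{t\in S}s_t^2$.
\item[(b)] If $|X_t|\le\gamma$, then $\EE|F(X)|\le\EE|F(\gamma\sigma)|$ for $\sigma$ uniform on $\{-1,1\}^T$.
\end{enumerate}
\end{lemma}

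\begin{proof}
For (a), write $F=F'+x_TF''$ with $F',F''$ free of $x_T$. Then $\EE F^2\le\EE F'^2+s_T^2\EE F''^2$, and induction applies. For (b), given $X$, draw independent signs $\sigma_t$ with means $X_t/\gamma$. Every nonempty product of distinct $\sigma_t$ has mean zero, so $\sigma$ is uniform. Also $F(X)=\EE\{F(\gamma\sigma)\mid X\}$. Apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Lemma \ref{lem:mart}(a), applied to $\xi$, gives $\EE\Omega_c^2\le\sum_{j\le k}\binom Tjv^j\le(1+Tv)^k$. By Lemma \ref{lem:identity}, the squared bias is at most $\EE_Q\{\Psi_c(X)-1\}^2$.

Let $d_{ir}=[y^r]\{e^{\Gamma(y-1)}(1-y)^i\}$. The choice of $c$ gives
\[
\Psi_c(x)-1=\sum_iF_i\,e_i(x),\qquad F_i=\sum_{r\le k}d_{ir}-\one\{i=0\}.
\]
Since $e_i(\gamma_1^2,\dots,\gamma_T^2)\le\Gamma^i/i!$, Lemma \ref{lem:mart}(a) bounds the squared bias by $\sum_{i\ge0}F_i^2\Gamma^i/i!$. Next,
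\begin{align*}
\sum_{i\ge0}\frac{\Gamma^i}{i!}d_{ir}d_{is}
&=[y^rz^s]\exp\{\Gamma(y-1)+\Gamma(z-1)+\Gamma(1-y)(1-z)\}\\
&=[y^rz^s]\,e^{\Gamma(yz-1)}=\one\{r=s\}\PP(N_\Gamma=r).
\end{align*}
As $d_{0r}=\PP(N_\Gamma=r)$, the bound equals $\PP(N_\Gamma\le k)-2\PP(N_\Gamma\le k)+1=\PP(N_\Gamma>k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:markov}]
Suppress $H_t$, and define matrices indexed by $z,z'\in\{-1,1\}$:
\[
\sN_t(z,z')=\frac{\pi_t(z'\mid z)\one\{z'=Z_t\}}{\pi_t(Z_t\mid Z_{t-1})},
\qquad
\sI_t(z,z')=\frac{\pi_t(z'\mid z)\,q_t(A_t\mid z')\,Z_t}{\pi_t(Z_t\mid Z_{t-1})\,\Delta_t(A_t)} .
\]
Let $W(y)$ be the sum of the row $z=1$ of the ordered product $\prod_t\{\sN_t+y(\sI_t-\sN_t)\}$. Multiply each matrix by its density factor $\pi_t(Z_t\mid Z_{t-1})f_t(A_t\mid Z_t,\ol U_t)$. The result is free of $Z_{t-1}$. Summing it over $Z_t$ gives $\pi_t(z'\mid z)f_t(A_t\mid z',\ol U_t)$ for $\sN_t$, and $\pi_t(z'\mid z)q_t(A_t\mid z')$ for $\sI_t$. The matrix indices now play the role of the instruments under $Q$, so $\EE\{GW(y)\}$ equals the right side of (\ref{eq:gen}). The weight $\sum_jc_j[y^j]W(y)$ therefore has the bias bound of Theorem \ref{thm:stable}.

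In the maximum absolute row sum norm, $\|\sI_t-\sN_t\|\le2/(\delta_0\pi_0)$. Because $\sN_t(Z_{t-1},Z_t)=1$, any run of consecutive $\sN_t$ has norm at most $1/\pi_0$, and an initial run contributes the factor one. Hence $|[y^j]W(y)|\le\binom Tj\{2/(\delta_0\pi_0^2)\}^j$. Summing over $j\le k$ bounds the weight, and so the variance.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Lemmas \ref{lem:identity} and \ref{lem:mart} bound the bias of the estimator by $KB(c)$ and its variance by $K^2V(c)/n$. This proves the upper bound. All our lower bounds use the following lemma.

\begin{lemma}\label{lem:two}
Fix a treatment law allowed in $\mathcal P_m$, with no covariates and with each $U_t$ independent of the past. Let $g(\ol U,\ol A)\in[-1,1]$ satisfy $\EE g(\ol U,\ol a)=\mu\ge0$ for every $\ol a$, and put $\bar g=\EE(g\mid\ol A,\ol Z)$. If $\EE\bar g^2\le1/n$, then $R_{n,m}\ge\mu/3$.
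\end{lemma}

\begin{proof}
Let $Y\in\{-1,1\}$ have conditional mean $0$ under one law and $h_1(\ol A)g$ under another. Both laws are in $\mathcal P_m$, with $\beta_1=0$ and $\beta_1=\mu$. The observed-data likelihood ratio is $1+Yh_1\bar g$. Under the first law, its product over the sample has second moment at most $(1+1/n)^n\le e$. By the Cauchy--Schwarz inequality, any estimator satisfies
\[
\mu\le|\EE_1\hat\beta_1-\mu|+\sqrt e\,(\EE_0\hat\beta_1^2)^{1/2}.
\]
Finally, $1+\sqrt e<3$.
\end{proof}

For the rest of this appendix and the next, let the $U_t$ be independent fair signs, $b_t=\gamma U_t$, and $\sigma_t=A_tU_t$. Under $Q$, and under every fixed $\ol a$, the vector $\sigma$ is uniform. Under the observational law, the pairs $(\sigma_t,D_t)$ are independent of each other and of $\ol A$, with
\begin{equation}\label{eq:pair}
\PP(\sigma_t=s,D_t=d)=(1+\gamma s+\delta d)/4 .
\end{equation}
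Let $\mathcal G$ be the set of symmetric functions $g(\sigma)$ with $|g|\le1$. For $g\in\mathcal G$, the function $\bar g=\EE(g\mid\ol D)$ is symmetric. Lemma \ref{lem:identity} gives
\[
B(c)=\max_{g\in\mathcal G}\EE_Q[g\{1-\Psi_c(\gamma\sigma)\}]=\max_{g\in\mathcal G}\{\EE_Qg-\EE(\bar g\,\Omega_c)\}.
\]
The $e_j(\xi)$, $0\le j\le T$, are orthogonal with squared norms $\binom Tjv^j$. So $V(c)=\EE\Omega_c^2$, and $\Omega_c$ ranges over all symmetric functions of $\ol D$. The set $\mathcal G$ is compact and convex, and the objective below is affine in $g$ and convex in $c$. By the minimax theorem,
\begin{align*}
r_n&=\max_{g\in\mathcal G}\inf_c\{\EE_Qg-\EE(\bar g\,\Omega_c)+(\EE\Omega_c^2/n)^{1/2}\}\\
&=\max\{\EE_Qg:\ g\in\mathcal G,\ \EE\bar g^2\le1/n\}.
\end{align*}
Lemma \ref{lem:two} completes the proof. \qed

\medskip
To verify Remark \ref{rem:eff}, note that $\EE(\sigma_t\mid D_t)=\gamma/(1+\delta D_t)$ is not constant. Hence some product $g$ of affine functions of the $\sigma_t$ has $\bar g=\prod_tD_t$. Give $Y\in\{-1,1\}$ the conditional mean $sh_1g$, for small $s$. The Fisher information at $s=0$ is at most one, while $d\beta_1/ds=\EE(\bar g\prod_tw_t)=\delta^{-T}$.

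\section{Appendix: Proof of Theorem \ref{thm:size}}

Below, $C$ denotes absolute constants and $\omega$ denotes positive constants depending only on $\eta$. We take $\Gamma_0$ large depending on $\eta$, so that $T\ge\Gamma$ is large too. We use $\Gamma/2\le\kappa T\le\Gamma$ and $v/\gamma^2\ge1/\{\delta^2(1-\delta)\}\ge27/4$. Say that $c$ has degree at most $k$ if $c_j=0$ for $j>k$.

\begin{lemma}\label{lem:degree}
Let $\eta\in(0,1/2)$ and $\Gamma\ge\Gamma_0$.
\begin{enumerate}
\item[(a)] If $(1+\eta)\kappa T\le k\le T$, some $c$ of degree at most $k$ has $B(c)\le e^{-\omega\Gamma}$ and $V(c)\le(Cv/\gamma^2)^k$.
\item[(b)] If $k\le(1-\eta)\kappa T$, every $c$ of degree at most $k$ has $B(c)\ge4/5$.
\end{enumerate}
\end{lemma}

\subsection{Reduction to polynomial approximation}

Let $\rho=(1+\gamma)/2$, and let $r$ be the number of positive $\sigma_t$. Its mass function is $P=\Bin(T,\rho)$ under the observational law, and $Q=\Bin(T,1/2)$ under the reference law. Put $\zeta_t=(1+\gamma\sigma_t)^{-1}-1$. From (\ref{eq:pair}),
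\[
\zeta_t=\EE(\xi_t\mid\sigma_t),\qquad\EE\zeta_t=0,\qquad\EE|\zeta_t|=\gamma,\qquad\EE\zeta_t^2=\frac{\gamma^2}{1-\gamma^2}.
\]
We have $\Psi_c(\gamma\sigma)=p\prod_t(1+\gamma\sigma_t)$, where $p=\sum_jc_je_j(\zeta)$. Vectors $c$ of degree at most $k$ correspond exactly to real polynomials $p(r)$ of degree at most $k$, and
\[
B(c)=\sum_r|p(r)P(r)-Q(r)|.
\]
Write $\|p\|_1=\sum_r|p(r)|P(r)$. For part (b) it suffices to find a set $\mathcal A$ such that, for all such $p$,
\begin{equation}\label{eq:range}
Q(\mathcal A)\ge9/10,\qquad\sum_{r\in\mathcal A}|p(r)|P(r)\le\|p\|_1/20 .
\end{equation}
Indeed, (\ref{eq:range}) gives $B(c)\ge4/5$ if $\|p\|_1\le2$, and otherwise $B(c)\ge\|p\|_1-1>1$.

\subsection{Proof of Lemma \ref{lem:degree} for $\gamma\le1/\sqrt2$}

Write $\gamma=\sin2\alpha$ with $0<\alpha\le\pi/8$. Then $\kappa=2\sin^2\alpha$ and $\rho=\sin^2(\pi/4+\alpha)$.

\emph{Part (a).} Under the observational law, $(1+\gamma\sigma_t)^{-1/2}$ has mean $\cos\alpha$ and second moment one. Thus
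\[
\{Q(r)/P(r)\}^{1/2}=\prod_t(\cos\alpha+\chi_t\sin\alpha)
\]
for independent standardized variables $\chi_t$. Let $s$ be the part of this product of degree at most $k/2$ in $\chi$, and take $p=s^2$. Then $\EE s^2\le1$. By the Cauchy--Schwarz inequality and Chernoff's bound,
\[
B(c)\le2\big[\EE\{(Q/P)^{1/2}-s\}^2\big]^{1/2}=2\,\PP\{\Bin(T,\kappa/2)>k/2\}^{1/2}\le e^{-\omega\Gamma}.
\]
We now use hypercontractivity \citep[Chapter 10]{odonnell}: a polynomial $s$ of degree $d$ in independent binary variables, whose values all have probability at least $\rho_0$, satisfies $\EE s^4\le(9/\rho_0)^d(\EE s^2)^2$. Here $\rho_0>1/7$, so $\EE p^2\le8^k$. Since $\EE p^2\ge\sum_jc_j^2\binom Tj\gamma^{2j}$, we get $V(c)\le(8v/\gamma^2)^k$.

\emph{Part (b).} We first represent $p$ by an integral. Take $2T$ independent Bernoulli$(\rho)$ variables, with sum $I$ and standardized versions $\chi_1,\dots,\chi_{2T}$. The function $F(I)=p(I/2)$ has an orthonormal expansion
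\[
F(I)=\sum_{j\le k}F_j\binom{2T}j^{-1/2}e_j(\chi).
\]
Let $\sin^2\alpha_j=j/(2T)$, and let $m_j$ be the mass of $\Bin(2T,j/(2T))$ at its mode $j$. Chebyshev's inequality gives $m_j\ge1/\{4(j+1)\}$. Also
\[
\binom{2T}j^{-1/2}e_j(\chi)=\frac{m_j^{-1/2}}{2\pi}\int_0^{2\pi}e^{-\mathrm ij\psi}\prod_{l=1}^{2T}(\cos\alpha_j+e^{\mathrm i\psi}\chi_l\sin\alpha_j)\,d\psi .
\]
Multiply the $l$th factor by the square root of the probability of the $l$th Bernoulli outcome. It becomes $u_1$ or $u_0$, according to that outcome, where
\[
(u_1,u_0)=\cos\alpha_j\,(\sqrt\rho,\sqrt{1-\rho})+e^{\mathrm i\psi}\sin\alpha_j\,(\sqrt{1-\rho},-\sqrt\rho).
\]
We obtain a complex measure $\Lambda$ on unit vectors $u\in\mathbb C^2$ such that, for $0\le i\le2T$,
\begin{equation}\label{eq:rep}
F(i)\rho^{i/2}(1-\rho)^{T-i/2}=\int u_1^iu_0^{2T-i}\,d\Lambda(u),
\qquad\|\Lambda\|\le2(k+1)(\EE F^2)^{1/2}.
\end{equation}
Here $\|\Lambda\|$ is total variation. The angle $\arccos|\langle u,u'\rangle|$ obeys the triangle inequality. Every $u$ in the support of $\Lambda$ is within angle $\alpha_k$ of $u^*=(\sqrt\rho,\sqrt{1-\rho})$. By concavity of the sine, $\alpha_k\le(1-\eta/2)\alpha$.

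Next we bound $\|\Lambda\|$ in terms of $\|p\|_1$, starting from
\[
\EE F^2=2\,\EE(F^2;\,I\text{ even})-\EE\{(-1)^IF^2\}.
\]
By (\ref{eq:rep}) at $i=2r$,
\[
\EE(F^2;\,I\text{ even})\le\|p\|_1\|\Lambda\|\max_{r,\;0\le x\le1}\binom{2T}{2r}\binom Tr^{-1}x^r(1-x)^{T-r}\le\|p\|_1\|\Lambda\| .
\]
For the last step, the maximum over $x$ is at $x=r/T$. There the expression is the mass of $\Bin(2T,x)$ at $2r$ divided by the largest mass of $\Bin(T,x)$, and convolution cannot increase the largest mass. Again by (\ref{eq:rep}),
\[
|\EE\{(-1)^IF^2\}|\le\|\Lambda\|^2\sup_{u,u'}|u_0\bar u_0'-u_1\bar u_1'|^{2T}.
\]
Changing the sign of the first coordinate moves $u^*$ through the angle $\arccos\gamma=\pi/2-2\alpha$. So the angle between $(-u_1,u_0)$ and $u'$ is at least $\pi/2-2\alpha-2\alpha_k\ge\pi\eta/8$. This is where $\gamma\le1/\sqrt2$ is needed. Combining these bounds,
\[
\frac{\|\Lambda\|^2}{4(k+1)^2}\le2\|p\|_1\|\Lambda\|+\cos^{2T}(\pi\eta/8)\,\|\Lambda\|^2 .
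\]
For large $T$, it follows that $\|\Lambda\|\le16(k+1)^2\|p\|_1$.

Finally, (\ref{eq:rep}) at $i=2r$ shows that $|p|P$ is at most $\|\Lambda\|$ times a mixture of the mass functions $\Bin(T,|u_1|^2)$. On the support of $\Lambda$,
\[
|u_1|^2\ge\sin^2(\pi/4+\alpha-\alpha_k)\ge\{1+\sin(\eta\alpha)\}/2\ge1/2+\eta\gamma/4 .
\]
Let $\mathcal A=\{r\le T/2+\eta\gamma T/8\}$. By Hoeffding's inequality, each of these binomials gives $\mathcal A$ mass at most $e^{-\eta^2\Gamma/32}$, and the same bound holds for $Q(\mathcal A^c)$. Since $k\le\Gamma$, (\ref{eq:range}) holds for large $\Gamma$. \qed

\subsection{Proof of Lemma \ref{lem:degree} for $\gamma>1/\sqrt2$}

Let $d=T-k$ and $\vartheta=(1-\gamma)/(1+\gamma)<1/5$. Put $\hat p(z)=\sum_rp(r)P(r)z^r$. The generating function of $P$ is proportional to $(z+\vartheta)^T$, and multiplication by $r$ acts as $z\,\partial_z$. By counting dimensions, the $\hat p$ with $\deg p\le k$ are exactly the real polynomials of degree at most $T$ that are divisible by $(z+\vartheta)^d$.

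Let $\phi(z)=(z+\vartheta)/(1+\vartheta z)$, which has modulus one on the unit circle. Uniformly for $|s|\le1/2$ and $|\psi|\le\pi$,
\begin{equation}\label{eq:blaschke}
\log|\phi(e^{s+\mathrm i\psi})|=sJ(\psi)+O(s^2),\qquad J(\psi)=\frac{1-\vartheta^2}{|e^{\mathrm i\psi}+\vartheta|^2},
\end{equation}
and $\gamma\le J(\psi)\le\min(1/\gamma,\ \gamma+C\psi^2)$. Note also that $\gamma(1-\kappa)=1/2$ and $\gamma\kappa>1/5$.

\emph{Part (a).} Here $d\gamma\le T/2-\eta T/5$, and hence $d/\gamma\le2d\gamma\le T-2\eta T/5$. Give power series the $\ell^2$ inner product of their coefficients. The discrete Laguerre functions
\[
\ell_j(z)=\frac{\sqrt{1-\vartheta^2}}{1+\vartheta z}\,\phi(z)^j,\qquad0\le j<d,
\]
are orthonormal. A polynomial is orthogonal to all of them exactly when $(z+\vartheta)^d$ divides it. Both facts hold because multiplication by $\phi$ is an isometry and the inner product with $1/(1+\vartheta z)$ is evaluation at $-\vartheta$.

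Let $\tilde\ell_j$ be $\ell_j$ truncated at degree $T$. Take $s>0$ small, depending on $\eta$. By (\ref{eq:blaschke}) and Cauchy's estimate on $|z|=e^s$, the $r$th coefficient of $\ell_j$ has modulus at most $C\exp(-sr+sd/\gamma+Cs^2T)$. Thus $\|\ell_j-\tilde\ell_j\|\le e^{-\omega T}$, and all eigenvalues of the Gram matrix of the $\tilde\ell_j$ are at least $1/2$.

Let $\hat Q(z)=\{(1+z)/2\}^T$. The inner product $\langle\hat Q,\tilde\ell_j\rangle=\langle\hat Q,\ell_j\rangle$ is the mean of $\hat Q(1/z)\ell_j(z)$ over $|z|=e^s$. At $z=e^{s+\mathrm i\psi}$,
\[
\log\Big|\frac{1+1/z}2\Big|=-\frac s2+\frac12\log\frac{\cosh s+\cos\psi}2\le-\frac s2+s^2-\frac{\psi^2}{20}.
\]
By (\ref{eq:blaschke}), the integrand has modulus at most
\[
C\exp\{-s\eta T/5+Cs^2T+(Cs-1/20)\psi^2T\}\le e^{-\omega T}.
\]
Let $\hat p$ be $\hat Q$ minus its orthogonal projection on the span of the $\tilde\ell_j$. It has degree at most $T$ and is divisible by $(z+\vartheta)^d$. The projection has norm at most $\sqrt{2d}\,e^{-\omega T}$, so $B(c)\le\sqrt{2d(T+1)}\,e^{-\omega T}$. This is the required bound, after decreasing $\omega$.

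To bound $V(c)$, note that $c_j$ is the value of $\Psi_c$ at the point with $j$ coordinates $-1$ and the rest $0$. By multilinearity,
\[
c_j=\EE_Q\Big\{\Psi_c(\gamma\sigma)\prod_{t\le j}(1-\sigma_t/\gamma)\Big\},
\qquad\text{so}\qquad|c_j|\le\{1+B(c)\}(2/\gamma)^j .
\]
Hence $V(c)\le4\cdot2^T(4v/\gamma^2)^k\le(Cv/\gamma^2)^k$, because $k\ge T/4$.

\emph{Part (b).} Here $d\gamma\ge T/2+\eta T/5$. The function $\hat p/\phi^d$ is a polynomial, bounded by $\|p\|_1$ on the unit circle and therefore in the disc. Cauchy's estimate on $|z|=e^{-s}$ and (\ref{eq:blaschke}) give
\[
|p(r)|P(r)\le\|p\|_1\exp(sr-sd\gamma+Cs^2T).
\]
On $\mathcal A=\{r\le T/2+\eta T/10\}$, a small $s$ makes this at most $e^{-\omega T}\|p\|_1$. Together with Hoeffding's inequality for $Q$, this gives (\ref{eq:range}). \qed

\subsection{Completion of the proof}

For the upper bound, use Lemma \ref{lem:degree}(a) with $\eta/2$ and $k=\lceil(1+\eta/2)\kappa T\rceil$, which is at most $(1+\eta)\kappa T$. If the constant $\omega\le1$ in the theorem is small enough, then $KB(c)\le\varepsilon/2$. Theorem \ref{thm:minimax} gives
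\[
n_0(\varepsilon)\le\lceil4K^2V(c)/\varepsilon^2\rceil\le5e^{2\Gamma}(Cv/\gamma^2)^k .
\]
Since $\Gamma\le2k$, the prefactor can be absorbed into $C$.

For the lower bound, let $k=\lfloor(1-\eta)\kappa T\rfloor$. By Lemma \ref{lem:degree}(b) and the duality of $L_1$ and $L_\infty$, some $g\in\mathcal G$ has $\EE_Qg\ge4/5$ and $\EE\{g\,e_j(\zeta)\}=0$ for all $j\le k$. Since $\EE\{\bar g\,e_j(\xi)\}=\EE\{g\,e_j(\zeta)\}$,
\[
\EE\bar g^2=\sum_{j>k}\frac{[\EE\{g\,e_j(\zeta)\}]^2}{\binom Tjv^j}.
\]
If $\gamma\le1/\sqrt2$, then $\EE\zeta_t^2\le2\gamma^2$, and Bessel's inequality bounds the sum by $(2\gamma^2/v)^{k+1}$. Otherwise, $|\EE\{g\,e_j(\zeta)\}|\le\binom Tj\gamma^j$ bounds it by $2^T(\gamma^2/v)^{k+1}$, and $k+1\ge T/8$. In both cases $\EE\bar g^2\le(C\gamma^2/v)^{k+1}$. Lemma \ref{lem:two} gives $R_{n,0}\ge4/15>\varepsilon$ for $n\le\{v/(C\gamma^2)\}^{k+1}$. This proves the lower bound when $v\ge C\gamma^2$, and it is trivial otherwise. \qed

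\section{Appendix: Proofs for Section \ref{sec:memory}}

\begin{proof}[Proof of Theorem \ref{thm:memory}(a)]
Let $W_t(y)=\sum_{S\subseteq\{1,\dots,t\}}y^{\nu(S)}\prod_{s\in S}\xi_s$. Group the sets $S$ by their windows. A window starting at $s$ contributes the factor $y\,\xi_sw_{s+1}\cdots w_{\min(s+m,t)}$. The $\xi_t$ are independent, with mean zero and variance $v$, so
\[
\EE\Omega_{k,m}^2=\sum_{\nu(S)\le k}v^{|S|}\le\sum_{j\le k}\binom Tj\{v(1+v)^m\}^j\le\{1+T\delta^{-2(m+1)}\}^k .
\]
It remains to bound the bias.

\emph{Transfer matrices.} Fix $(\ol L,\ol U,\ol A)$. Call the last $m$ instrument values the state, setting $z_t=1$ for $t\le0$. Regard $X_t=A_tb_t$ as a column vector indexed by the state. Let $\sN_t$ be the matrix that drops the oldest value and appends $z$, with weight $(1+\delta A_tz+X_t)/2$. This weight is the density factor $\pi_tf_t/q_t$. Let $\sI_t$ be the same matrix with the extra factor $w_t=A_tz/\delta$. Their row sums are
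\[
\sN_t\one=\one+X_t,\qquad\sI_t\one=\one .
\]
Use the $\ell^1$ norm for row vectors, and the induced norm for matrices. A superscript $\circ$ means that $X_t$ is replaced by zero. Then $\|\sN_t^\circ\|=1$, $\|\sI_t^\circ\|=1/\delta$ and $\|\sI_t^\circ-\sN_t^\circ\|\le2/\delta$. Restoring $X_t$ changes each of these three matrices by at most $\gamma$ times the stated bound.

A product of $m$ matrices of the form $\sN^\circ$ or $\sI^\circ$ has identical rows, and $\sI_t^\circ-\sN_t^\circ$ has zero row sums. So the matrix of a complete window, $\sR_t=(\sI_t-\sN_t)\sI_{t+1}\cdots\sI_{t+m}$, has $\sR_t^\circ=0$. Hence
\[
\|\sR_t\|\le2\delta^{-(m+1)}\{(1+\gamma)^{m+1}-1\}\le4(m+1)\gamma\delta^{-(m+1)} .
\]
By hypothesis, $m\|\sR_t\|\le0.04$, $m\gamma\le0.01$ and $(1+\gamma)^m\le1.02$.

\emph{A martingale.} Let $\Phi_t(y)$ be the sum over $\ol z_t$ of $W_t(y)$ times the first $t$ density factors. Then $\EE\{GW_T(y)\}=\EE_Q\{G\Phi_T(y)\}$. Let the row vector $\mu_t$ be the part of this sum in which all windows are complete, indexed by the final state. Thus $\mu_0$ is a point mass, and
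\begin{equation}\label{eq:recursion}
\mu_t=\mu_{t-1}\sN_t+y\,\mu_{t-m-1}\sR_{t-m},
\qquad
\Phi_t=\mu_t\one-y\sum_{t-m<s\le t}\mu_{s-1}X_s .
\end{equation}
Terms in which $\mu$ has a negative index are omitted. The last sum comes from an incomplete window starting at $s$, since $(\sI_s-\sN_s)\sI_{s+1}\cdots\sI_t\one=-X_s$. From (\ref{eq:recursion}),
\[
\Phi_0=1,\qquad\Phi_t-\Phi_{t-1}=(1-y)\,\mu_{t-1}X_t .
\]
So $\Phi_T(1)=1$, and $\Phi_t(y)$ is a martingale under $Q$.

Fix a complex $y$ with $|y|=2$. Put $\psi_t^2=\EE_Q|\Phi_t|^2$ and $u_t^2=\max_{s\le t}\EE_Q\|\mu_s\|^2$. Then $\psi_t$ is nondecreasing, and
\begin{equation}\label{eq:growth}
\psi_t^2\le\psi_{t-1}^2+9\gamma^2u_{t-1}^2 .
\end{equation}
We claim that $u_t\le\frac54\psi_t$. For $t<m$ this follows from $\|\mu_t\|\le1.02$. For $t\ge m$, iterating (\ref{eq:recursion}) gives
\[
\mu_t=\mu_{t-m}\sN_{t-m+1}\cdots\sN_t+y\sum_{t-m<s\le t}\mu_{s-m-1}\sR_{s-m}\sN_{s+1}\cdots\sN_t .
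\]
Comparison with the product of the $\sN^\circ$ bounds the norm of the first term by $|\mu_{t-m}\one|+0.02\|\mu_{t-m}\|$. By (\ref{eq:recursion}), this is at most $\psi_t+0.04u_t$ in $L_2(Q)$. The second term is at most $0.09u_t$ in $L_2(Q)$. Since $\psi_t$ and $u_t$ are nondecreasing, $u_t\le\psi_t+0.13u_t$, which proves the claim.

Now (\ref{eq:growth}) gives $\psi_T\le(1+15\gamma^2)^{T/2}\le e^{8\Gamma}$. By Cauchy's formula, $[y^j]\Phi_T$ has $L_2(Q)$ norm at most $2^{-j}e^{8\Gamma}$. With $G=h^*(\ol A)Y$, the bias is $-\sum_{j>k}\EE_Q(G\,[y^j]\Phi_T)$. Its modulus is at most $K2^{-k}e^{8\Gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}(b)]
Let $U_t=(S_t,J_t)$, with all components independent. Here $S_t$ is a fair sign, and $J_t=j$ with probability $p_j$, where $p_j=1/\{(j+1)(j+2)\}$ for $0\le j<m$ and $p_m=1/(m+1)$. Take
\[
b_t=\gamma S_t\,D_{t-J_t}\cdots D_{t-1},
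\]
with empty products equal to one and $D_s=1$ for $s\le0$. This treatment law is allowed in $\mathcal P_m$. Given the observed $O=(\ol A,\ol Z)$, the likelihood factorizes over $t$, so the $U_t$ are conditionally independent.

\emph{Long memory from short memory.} For $0\le l<t$ define
\[
\tau_{t,l}=\begin{cases}A_tS_t\one\{J_t=l\}/(\gamma p_l),&l\le m,\\ (\tau_{t,m}+\delta\tau_{t,m-1})\,\tau_{t-m,l-m},&l>m.\end{cases}
\]
This variable depends only on the pairs $(A_sS_s,J_s)$ with $t-l\le s\le t$. We claim that
\begin{equation}\label{eq:tau}
\EE(\tau_{t,l}\mid O)=\frac{D_{t-l}\cdots D_{t-1}}{1+\delta D_t}.
\end{equation}
For $l\le m$ this is Bayes' rule applied to (\ref{eq:model}). For $l>m$ it follows by induction, using conditional independence and $(D_{t-m}+\delta)/(1+\delta D_{t-m})=D_{t-m}$.

By hypothesis, $\delta^m|\tau_{t,m}+\delta\tau_{t,m-1}|\le\delta^m(m+2)^2/\gamma\le1/(m+2)$. Suppose that $l$ reduces to $j\le m$ in $i$ steps of the recursion. Then
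\[
\delta^l|\tau_{t,l}|\le a_l:=(m+2)^{-i}(j+2)^2\delta^j/\gamma .
\]
Since $l+1\le(1+im)(j+1)$ and $\sum_{i\ge0}(1+im)(m+2)^{-i}\le3$,
\begin{equation}\label{eq:sum}
\sum_l(l+1)a_l\le C_\delta/\gamma .
\end{equation}

\emph{Cancellation in the observed data.} For $1\le i\le N$ let
\[
F_i=1-(1-\delta^2)\sum_{t=i}^T\delta^{t-i}\tau_{t,t-i}.
\]
Because $(1-\delta^2)/(1+\delta D_t)=1-\delta D_t$, equation (\ref{eq:tau}) gives a telescoping sum:
\begin{equation}\label{eq:telescope}
\EE(F_i\mid O)=1-\sum_{t=i}^T\delta^{t-i}D_i\cdots D_{t-1}(1-\delta D_t)=\delta^{T-i+1}D_i\cdots D_T .
\end{equation}

\emph{A bounded average.} Put $x=2\sqrt N\,C_\delta/\gamma$. Starting from $M_0=0$, define recursively
\[
I_i=\one\Big\{\max_{s<i}|M_s|\le x\Big\},
\qquad
M_t=M_{t-1}+(1-\delta^2)\sum_{i\le\min(t,N)}I_i\,\delta^{t-i}\tau_{t,t-i}.
\]
Let $F=\sum_{i\le N}I_iF_i=\sum_{i\le N}I_i-M_T$.

With treatment held at any $\ol a$, the pairs $(a_tS_t,J_t)$ are independent and their law is free of $\ol a$. Then $M_t$ is a martingale, with increments at most $C_\delta/\gamma$ in modulus by (\ref{eq:sum}). Doob's inequality gives $\EE I_i\ge3/4$. So the mean of $F$ is the same for all $\ol a$, and is at least $3N/4$.

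Let $i^*$ be the last $i\le N$ with $I_i=1$. Then $|M_{i^*-1}|\le x$. The difference $M_T-M_{i^*-1}$ involves only pairs $(i,t)$ with $i\le i^*\le t$, and at most $l+1$ of these have $t-i=l$. By (\ref{eq:sum}),
\[
|F|\le N+x+C_\delta/\gamma\le F_{\max}:=N+3\sqrt N\,C_\delta/\gamma .
\]
Given $O$, the variable $I_i$ depends only on $\ol U_{i-1}$, and $F_i$ depends only on $U_i,\dots,U_T$. They are conditionally independent, so (\ref{eq:telescope}) gives $|\EE(F\mid O)|\le N\delta^{T-N+1}$. Apply Lemma \ref{lem:two} to $g=F/F_{\max}$, for which $\mu\ge3N/(4F_{\max})$ and $|\bar g|\le\delta^{T-N+1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
The models increase with $m$, and $\delta^{-m^*}=\sqrt T$. For (a), take $m=\lfloor(1-\eta)m^*\rfloor$. Then $\gamma\delta^{-m}=O(T^{-\eta/2})$, so Theorem \ref{thm:memory}(a) applies for large $T$. A fixed $k$ makes its first term at most $\varepsilon/2$, and $T\delta^{-2(m+1)}=O(T^2)$. For (b), take $m=\lceil(1+\eta)m^*\rceil$. Then $\gamma\delta^{-m}\ge\sqrt\Gamma\,T^{\eta/2}$, so Theorem \ref{thm:memory}(b) applies for large $T$. With $N=\lceil\eta T\rceil$ we have $\gamma\sqrt N\ge\sqrt{\eta\Gamma}$ and $T-N+1\ge(1-\eta)T$.
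\end{proof}

\end{document}
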